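# ON PARAMONOTONICITY AND FINITE TERMINATION OF THE PROXIMAL POINT ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsushita and Xu proved finite termination of the proximal point algorithm for paramonotone maximal monotone operators under a condition on the normals to the zero set. We show that, among uniformly smooth and uniformly convex Banach spaces, paramonotonicity can be omitted exactly in the finite dimensional ones. In each infinite dimensional space of this class and for any prescribed parameters, their condition can hold with every modulus while the iterates keep nearly all of their initial distance from the zero set. Their one step theorem also fails in each such space, but it remains true on an open dense set of initial points. For bounded parameters we give a bilinear saddle point problem in Hilbert space for which the algorithm fails on a whole ball.

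## 1. INTRODUCTION

Let $E$ be a smooth, strictly convex and reflexive real Banach space with duality mapping $J$, and let $T:E\to2^{E^*}$ be maximal monotone. The inclusion
$$0\in T(u)\tag{1.1}$$
covers convex minimization, saddle point problems and variational inequalities. Its solution set $S=T^{-1}(0)$ is always assumed to be nonempty. Given $x_1\in E$ and $\{r_n\}\subset(0,\infty)$, the proximal point algorithm [16, 20] computes
$$x_{n+1}=J_{r_n}(x_n)\quad(n=1,2,\dots),\qquad J_r=(J+rT)^{-1}J.\tag{1.2}$$

Rockafellar [20] and, in Banach spaces, Kassay [12] obtained finite termination when $0\in\operatorname{int}T(u)$ for some $u$. Luque [14] allowed several solutions, and Ferris [8] treated convex programs with weak sharp minima [7]. Matsushita and Xu [17] carried Ferris' condition over to operators in the form
$$B^*(0,\alpha)\cap\bigcup_{x\in S}N_S(x)\subset\bigcup_{x\in S}T(x),\tag{1.3}$$
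where $\alpha>0$. For *paramonotone* $T$ satisfying (1.3) they proved the following [17, Theorems 4.3 and 4.4].

**(A)** If $E$ is uniformly smooth and uniformly convex and $\liminf r_n>0$, then $x_n\in S$ for all large $n$.

**(B)** For each $x\in E$, we have $J_r(x)\in S$ for all large $r$.

Subdifferentials are paramonotone, but the operators of saddle point problems often are not. Later termination theorems for monotone variational inequalities [18, 3] do without paramonotonicity. However, they assume weak sharpness in the sense of Marcotte and Zhu [15], which constrains the operator at every solution, whereas (1.3) asks for only one solution for each normal. See also [22] for inexact iterations. We know of no result that decides whether (1.3) alone is sufficient.

The present paper settles this question. Paramonotonicity is unnecessary if $E$ is finite dimensional or $S$ is bounded (Theorem 4.1). In contrast, let $E$ be any infinite dimensional, smooth and uniformly convex space. For any $\{r_n\}$ and $0<\theta<1$, we construct a maximal monotone $T$ that satisfies (1.3) for every $\alpha$ and has an orbit with
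$$d(x_n,S)\ge\theta\, d(x_1,S)>0\quad\text{for all }n$$
(Theorem 4.2). Statement (B) also fails without paramonotonicity in every infinite dimensional space (Theorem 4.3). When $E$ is uniformly smooth and uniformly convex, however, it can fail only on a nowhere dense set (Theorem 4.5). Statement (A) has no such generic version: with bounded parameters it fails on a ball for a bilinear saddle point problem in Hilbert space (Theorem 5.1).

Orbits that do not converge strongly are known in Hilbert space [9, 10, 11, 4]. From [9, 10, 11] we take the idea of turning slowly through a succession of planes. Our use of concentration of measure follows Milman [19]. What is new is the combination of such an orbit with (1.3).

## 2. BASIC DEFINITIONS AND PRELIMINARIES

Throughout, $E$ is smooth, strictly convex and reflexive, and $B^*(0,\alpha)$ is the closed ball of radius $\alpha$ in $E^*$. We use the following standard facts [21].

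1. $J$ is a bijection, and $J^{-1}$ is the duality mapping of $E^*$. Both are homogeneous, norm preserving, strictly monotone and norm-to-weak continuous.
2. $J^{-1}y^*/\|y^*\|$ is the Gâteaux derivative of the norm of $E^*$ at $y^*\ne0$.
3. $J$ is uniformly continuous on bounded sets if $E$ is uniformly smooth. The same holds for $J^{-1}$ if $E$ is uniformly convex.

For a nonempty closed convex set $C$, let $d(\cdot,C)$, $P_C$, $\sigma_C$ and $N_C$ denote its distance function, metric projection, support function and normal cone. Thus $y^*\in N_C(p)$ means that $p\in C$ and $\langle p,y^*\rangle=\sigma_C(y^*)$. We have $J(z-P_Cz)\in N_C(P_Cz)$.

We write $G(T)$ for the graph of $T$. A monotone $T$ is *paramonotone* if $(x,x^*),(y,y^*)\in G(T)$ and $\langle x-y,x^*-y^*\rangle=0$ imply $x^*\in T(y)$ and $y^*\in T(x)$. If $T$ is maximal monotone, then $J+rT$ is onto for $r>0$, the sets $S$ and $T(x)$ are closed and convex, and
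$$\langle z-p,w^*\rangle\ge0\quad\text{for }(z,w^*)\in G(T),\ p\in S.\tag{2.1}$$
Consequently,
$$q\in S,\ y^*\in T(q)\ \Longrightarrow\ y^*\in N_S(q)\ \text{ and }\ \lambda y^*\in T(q)\ \text{ for }0\le\lambda\le1.\tag{2.2}$$

**Proposition 2.1** ([1]). *If $\dim E=\infty$, then $E^*$ contains a normalized basic sequence with basis constant at most $2$. Every normalized basic sequence in $E^*$ is weakly null and has biorthogonal vectors in $E$.*

**Proposition 2.2** (Dvoretzky; see [19]). *For each $N$, every normed space of sufficiently large dimension has an $N$-dimensional subspace with a Euclidean norm $|\cdot|$ such that $|\xi|\le\|\xi\|\le2|\xi|$.*

**Proposition 2.3** (see [13]). *Give the product of the unit spheres of two Euclidean spaces of dimension at least $N\ge2$ its uniform probability and its Euclidean distance. If a closed subset $A$ has probability at least $1/2$, then*
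$$\mathbb P\{d(\cdot,A)>\rho\}\le\frac{2}{\rho^2(N-1)}\quad(\rho>0).$$

Indeed, the Poincaré inequality bounds the variance of $d(\cdot,A)$ by $1/(N-1)$.

## 3. LEMMAS

The first two lemmas extract what (1.3) yields by itself. The first is elementary, and its proof is in the spirit of the uniqueness results of [6].

**Lemma 3.1.** *Let $T$ be maximal monotone and satisfy (1.3). Suppose that the cone $K=\{y^*:\sigma_S(y^*)<\infty\}$ has nonempty interior in its closed linear span. If $w^*\in T(z)$ and $\|w^*\|<\alpha$, then $z\in S$.*

*Proof.* Denote this interior by $K_0$. The restriction of $\sigma_S$ to the closed span of $K$ is continuous on $K_0$. By the Hahn–Banach theorem and reflexivity, $\sigma_S$ is subdifferentiable on $K_0$. Hence every element of $K_0$ is a normal to $S$.

Suppose that $z\notin S$, and choose $e^*$ with $\langle z,e^*\rangle>\sigma_S(e^*)$. Adding a small multiple of an element of $K_0$, we may assume that $e^*\in K_0$. By (2.1), $w^*\in K$. Thus $w^*+te^*\in K_0\cap B^*(0,\alpha)$ for small $t>0$, and (1.3) gives $q\in S$ with $w^*+te^*\in T(q)$. Monotonicity yields $\langle z-q,e^*\rangle\le0$, a contradiction. □

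**Lemma 3.2.** *Let $T$ be maximal monotone and satisfy (1.3). Every nonempty open subset of the metric space $G(N_S)\subset E\times E^*$ contains a nonempty open set $W$ for which there is $\lambda_0>0$ with*
$$\lambda y^*\in T(p)\quad\text{for all }(p,y^*)\in W,\ 0<\lambda\le\lambda_0.$$

*Proof.* Use the maximum norm on $E\times E^*$. Let $A_m$ consist of those $(p,y^*)\in G(N_S)$ for which $y^*/m\in T(q)$ for some $q\in S$ with $\|q\|\le m$. The sets $A_m$ are closed, by weak compactness and maximality. They cover the complete space $G(N_S)$, by (1.3) and (2.2). By Baire's theorem, the given open set contains a closed ball of $G(N_S)$ that lies in some $A_m$. Let its center be $(p_0,y_0^*)$ and its radius $4\delta$, with $0<\delta\le1$. Let $W$ be the concentric open ball of radius $\delta$, and put
$$R=m+\|p_0\|+\|y_0^*\|+4,\qquad\lambda_0=\frac{\delta^2}{9mR^2}.$$

Fix $(p,y^*)\in W$, a corresponding $q$, and $0<\lambda\le\lambda_0$. Since $T(\cdot+p)$ is maximal monotone, there is $z$ such that
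$$\lambda w^*\in T(z),\qquad w^*=y^*-J(z-p).$$
By (2.1),
$$\|z-p\|^2\le\langle z-p,y^*\rangle.\tag{3.1}$$
As $\langle q-p,y^*\rangle=0$, monotonicity with $(q,y^*/m)$ gives
$$(1/m-\lambda)\langle z-p,y^*\rangle+\lambda\|z-p\|^2\le\lambda\langle q-p,J(z-p)\rangle.$$
Together with (3.1), this shows that $\|z-p\|\le\lambda mR\le\delta^2/(9R)$.

Suppose that $d=d(z,S)>0$. Then $d\le\delta^2/(9R)$. Put
$$e^*=J(z-P_Sz)/d,\qquad v^*=w^*+\delta e^*.$$
Then $\|v^*-y_0^*\|\le3\delta$ and $\|v^*\|\le R$. Moreover,
$$\langle z-v,e^*\rangle\ge d,\qquad\langle z-v,v^*\rangle\ge\delta d\qquad(v\in S).$$
As in the Brøndsted–Rockafellar theorem [5], we replace $v^*$ by a nearby normal. Put $\mu=2Rd/\delta^2$, and let $p_1$ minimize $\langle z-v,v^*\rangle+\frac\mu2\|z-v\|^2$ over $v\in S$. Then
$$y_1^*=v^*+\mu J(z-p_1)\in N_S(p_1),\qquad\langle z-p_1,y_1^*\rangle\ge\delta d.$$
Comparison with $v=P_Sz$ gives $\|z-p_1\|^2\le\delta^2+d^2$. Therefore $\|z-p_1\|\le2\delta$ and $\|y_1^*-v^*\|\le4Rd/\delta\le\delta$.

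It follows that $(p_1,y_1^*)\in A_m$. Let $q_1$ be a corresponding point. Then $\|z-q_1\|\le R$ and $\langle z-q_1,y_1^*\rangle=\langle z-p_1,y_1^*\rangle\ge\delta d$. By monotonicity,
$$\frac1m\langle z-q_1,y_1^*\rangle\le\lambda\langle z-q_1,w^*\rangle\le\lambda\langle z-q_1,v^*\rangle\le\lambda\langle z-q_1,y_1^*\rangle+\frac{4\lambda R^2d}{\delta}.$$
Since $\lambda\le1/(2m)$, we obtain $\lambda\ge\delta^2/(8mR^2)$, a contradiction.

Thus $z\in S$, and (3.1) forces $z=p$. Hence $\lambda y^*\in T(p)$. □

The remaining lemmas prepare the counterexamples.

**Lemma 3.3.** *Let $S\subset E$ be nonempty, closed and convex, and let $M\subset E\times E^*$ be monotone. Assume that:*

(i) *$\langle x-p,x^*\rangle\ge0$ for all $(x,x^*)\in M$ and $p\in S$;*

(ii) *for each $(p,y^*)\in G(N_S)$ there is $q\in S$ such that $\langle q-p,y^*\rangle=0$ and*
$$\langle x-p,y^*\rangle\le\langle p-q,x^*\rangle\quad\text{for all }(x,x^*)\in M.$$

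*Then there is a maximal monotone $T$ with $M\subset G(T)$ and $T^{-1}(0)=S$ that satisfies (1.3) for every $\alpha>0$.*

*Proof.* Let $M_0$ consist of $S\times\{0\}$ and of one pair $(q,y^*)$ from (ii) for each $(p,y^*)\in G(N_S)$. Then $M_0\subset G(N_S)$, so $M_0$ is monotone. For $(x,x^*)\in M$,
$$\langle x-q,x^*-y^*\rangle=\langle x-p,x^*\rangle+\langle p-q,x^*\rangle-\langle x-p,y^*\rangle\ge0.$$
Hence $M\cup M_0$ is monotone. Let $T$ be a maximal monotone extension of it.

If $z\notin S$, take $p=P_Sz$ and $y^*=J(z-p)$. Then $\langle z-q,0-y^*\rangle=-\|z-p\|^2<0$, so $0\notin T(z)$. Thus $T^{-1}(0)=S$, and (1.3) holds by construction. □

**Lemma 3.4.** *Let $E$ be uniformly convex, let $\{f_i^*\}\subset E^*$ be a normalized basic sequence with basis constant at most $2$, and let $\delta_j>0$. There is a normalized block sequence $\{e_j^*\}$ of $\{f_i^*\}$ such that*
$$|\langle J^{-1}y^*,e_i^*\rangle|\le\delta_j\tag{3.2}$$
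*whenever $i<j$ and $y^*$ is a unit vector in the convex cone generated by $e_j^*$ and $e_{j+1}^*$.*

*Proof.* Choose $\rho_j>0$ such that $J^{-1}$ varies by at most $\delta_j/20$ between points of $B^*(0,2)$ at distance at most $4\rho_j$. Let $Z_j$ be a finite $\rho_j$-net of $[0,1]$. Choose integers $2\le N_1\le N_2\le\cdots$ with
$$\sum_j\frac{4j|Z_j|}{\rho_j^2(N_j-1)}<1.$$
Proposition 2.2 gives nearly Euclidean subspaces $V_j$ of dimension $N_j$, supported on successive finite blocks of $\{f_i^*\}$. Let $\xi_j$ be independent and uniformly distributed on their Euclidean unit spheres. For $s\in[0,1]$, put $\zeta_j(s)=(1-s)\xi_j+s\xi_{j+1}$. The bound on the basis constant gives $1-s\le2\|\zeta_j(s)\|$ and $s\le3\|\zeta_j(s)\|$. Hence $1/5\le\|\zeta_j(s)\|\le2$.

Fix $i<j$ and $s$, and condition on $\xi_i$. The function
$$\Phi=\langle J^{-1}\zeta_j(s),\xi_i/\|\xi_i\|\rangle$$
is odd in $(\xi_j,\xi_{j+1})$. So each of $\{\Phi\le0\}$ and $\{\Phi\ge0\}$ has probability at least $1/2$. By Proposition 2.3,
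$$\mathbb P\{|\Phi|>\delta_j/20\}\le\frac4{\rho_j^2(N_j-1)}.$$
Therefore some outcome has $|\Phi|\le\delta_j/20$ for all $i<j$ and $s\in Z_j$. For that outcome, $|\Phi|\le\delta_j/10$ for all $s\in[0,1]$. Set $e_j^*=\xi_j/\|\xi_j\|$ and divide by $\|\zeta_j(s)\|$. □

For a sequence $\{y_k^*\}\subset E^*$, we write
$$g_k^*=y_k^*-y_{k+1}^*,\quad z_k(s)=J^{-1}(y_k^*-sg_k^*),\quad z_k=z_k(0),\quad L_k=\{z_k(s):0\le s\le1\}.$$

**Lemma 3.5.** *Let $E$ be infinite dimensional and uniformly convex, and let $0<\epsilon\le1/8$. There are a closed convex set $S\ni0$, a sequence $\{y_k^*\}\subset B^*(0,1+\epsilon)$ and numbers $c_k>0$ such that:*

(a) *$d(x,S)\ge1-6\epsilon$ for all $x\in\bigcup_kL_k$;*

(b) *$\langle z_{k+1}-x,g_k^*\rangle\ge c_k$ for all $x\in S\cup\bigcup_{m\ge k+2}L_m$;*

(c) *$\langle z_{k+1}-z_{k+1}(s),g_k^*\rangle\ge c_ks$ for $0\le s\le1$;*

(d) *for each $y^*\in E^*$, we have $\sup_{x\in L_k}\langle x,y^*\rangle\le\sigma_S(y^*)$ for all large $k$;*

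(e) *for each $p\in S$ there is $h\in E$ such that $p+th\in S$ for all $t\le1$ and $\langle h,g_k^*\rangle>0$ for all $k$.*

*Proof. Step 1: a curve on the sphere.* Let $\omega$ be the modulus of continuity of $J^{-1}$ on $B^*(0,2)$. Choose integers $K_1\le K_2\le\cdots$ with $20\,\omega(20/K_j)\le2^{-j}\epsilon$, and put
$$\beta_j=2^{-j}\epsilon/K_j,\qquad\delta_j=\beta_j^2/14.$$
Take $\{f_i^*\}$ from Proposition 2.1. Apply Lemma 3.4 to $\{f_{2i-1}^*\}$ to obtain $\{e_j^*\}$, and put $h_j^*=f_{2j}^*$. For $0\le s\le1$, let $\gamma(j+s)$ be the normalization of $(1-s)e_j^*+se_{j+1}^*$. This vector has norm at least $1/5$, so $\gamma$ is $20$-Lipschitz on $[1,\infty)$. Put $u(t)=J^{-1}\gamma(t)$.

Divide each $[j,j+1]$ into $K_j$ equal intervals. For one such interval $[\tau,\tau']$, define
$$\kappa=\langle u(\tau'),\gamma(\tau)\rangle,\qquad q^*=\gamma(\tau)-\kappa\gamma(\tau').$$
Then $\langle u(\tau'),q^*\rangle=0$ and
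$$0\le1-\kappa\le\langle u(\tau')-u(\tau),\gamma(\tau')-\gamma(\tau)\rangle\le\beta_j.$$
We claim that
$$\langle u(t),q^*\rangle\le\beta_j^2\quad\text{for all }t\ge\tau'.\tag{3.3}$$

If $\tau'<t\le j+1$, then $\gamma(t)=\lambda\gamma(\tau')-\mu q^*$ with $\mu>0$. Pairing with $u(\tau')$ shows that $|\lambda|\le1$. Pairing with $u(t)$ then gives $\langle u(t),q^*\rangle\le0$.

Now let $t>j+1$. By (3.2), $|\langle u(t),e_j^*\rangle|\le\delta_j$. Moreover,
$$\lambda:=\langle u(t),e_{j+1}^*\rangle\ge-\delta_j.$$
For $t\ge j+2$ this follows from (3.2). For $t<j+2$, the number $\lambda$ is the derivative of the convex function $\theta\mapsto\|e_{j+2}^*+\theta e_{j+1}^*\|$ at some $\theta>0$. It is therefore at least $\langle u(j+2),e_{j+1}^*\rangle\ge-\delta_j$.

Thus $v=u(t)-\max\{\lambda,0\}u(j+1)$ satisfies $|\langle v,e_j^*\rangle|\le2\delta_j$ and $|\langle v,e_{j+1}^*\rangle|\le\delta_j$. Since $\|q^*\|\le2$, the coefficients of $e_j^*$ and $e_{j+1}^*$ in $q^*$ have absolute values at most $4$ and $6$. As $\langle u(j+1),q^*\rangle\le0$, we get $\langle u(t),q^*\rangle\le14\delta_j$. This proves (3.3).

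*Step 2: a polygon.* Put $\bar y_1^*=\gamma(1)$. Let $[\tau,\tau']\subset[j,j+1]$ be the $l$-th interval of the subdivision. Given $\bar y_{2l-1}^*=\rho\gamma(\tau)$, set
$$\bar y_{2l}^*=\rho(\kappa-\beta_j)\gamma(\tau'),\qquad\bar y_{2l+1}^*=(1-\beta_j)\bar y_{2l}^*.$$
The norms decrease strictly and remain at least $1-3\sum_jK_j\beta_j=1-3\epsilon$. Bars will mark the objects associated with $\{\bar y_k^*\}$. There are $a_k>0$ such that
$$\langle\bar z_{k+1}-x,\bar g_k^*\rangle\ge a_k\quad\text{for }x\in\{0\}\cup\bigcup_{m\ge k+2}\bar L_m.\tag{3.4}$$

Indeed, every such $x$ has $\|x\|\le\|\bar z_{k+2}\|<\|\bar z_{k+1}\|$. This proves (3.4) for even $k$, because then $\bar g_k^*$ is a positive multiple of $J\bar z_{k+1}$. For $k=2l-1$, we have $\bar g_k^*=\rho(q^*+\beta_j\gamma(\tau'))$. Also $x=\|x\|u(t)$ with $t\ge\tau'$ and $\|x\|\le(1-\beta_j)\|\bar z_{k+1}\|$. By (3.3), the left side of (3.4) is at least
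$$\rho\|\bar z_{k+1}\|\bigl(\beta_j-(1-\beta_j)(\beta_j+\beta_j^2)\bigr)=\rho\|\bar z_{k+1}\|\beta_j^3.$$

*Step 3: the set $S$ and a perturbation.* Define
$$S=\{x\in E:|\langle x,e_j^*\rangle|\le\eta_j\text{ and }\langle x,h_j^*\rangle\le3\text{ for all }j\}.$$
Here the $\eta_j>0$ are so small that $\sigma_S(\bar y_k^*)\le\epsilon/2$ and $\sigma_S(\bar g_k^*)\le a_k/4$ for all $k$. This is possible because each of these functionals is a combination of two of the $e_j^*$, and each $e_j^*$ occurs in only finitely many of them.

Put $v^*=\sum_j2^{-j}h_j^*$, so that $\|v^*\|\le1$ and $\sigma_S(v^*)\le3$. Let
$$y_k^*=\bar y_k^*+\nu_k\|\bar y_k^*\|v^*,$$
where $\{\nu_k\}\subset(0,\epsilon/6]$ is nonincreasing, tends to $0$, and satisfies $\nu_{2l}=\nu_{2l+1}$. Then
$$g_k^*=\bar g_k^*+\mu_kv^*\ \text{ with }0<\mu_k\le\nu_k,\qquad\|z_m(s)-\bar z_m(s)\|\le\omega(\nu_k)\ \text{ for }m\ge k.$$
Take each $\nu_k$ so small that (3.4) holds without bars with $a_k/2$ in place of $a_k$, and that $\sigma_S(g_k^*)\le a_k/3$. Then (b) holds with $c_k=a_k/6$.

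*Step 4: the other properties.* By (b), $\langle z_{k+1},g_k^*\rangle>0$, so the norms $\|y_k^*\|$ decrease strictly. For even $k$, we have $y_{k+1}^*=\theta_ky_k^*$ with $0<\theta_k<1$. Hence, for odd $k$, the left side of (c) equals $s(1-\theta_{k+1})\langle z_{k+1},g_k^*\rangle$. For even $k$, the functional $g_k^*$ is a positive multiple of $y_{k+1}^*$, and convexity of the norm gives
$$\langle z_{k+1}-z_{k+1}(s),y_{k+1}^*\rangle\ge s\|y_{k+1}^*\|\bigl(\|y_{k+1}^*\|-\|y_{k+2}^*\|\bigr).$$
Thus (c) holds after decreasing $c_k$.

If $x\in L_k$, then $\langle z_{k+1},Jx\rangle\ge\|z_{k+1}\|^2$, so $\|x\|\ge1-4\epsilon\ge1/2$. Also $\sigma_S(Jx)\le\epsilon$. Therefore $d(x,S)\ge\|x\|-\epsilon/\|x\|\ge1-6\epsilon$, which is (a).

Suppose that (d) fails for some $y^*$, necessarily nonzero. A weak cluster point $x$ of violating points from $L_k$, as $k\to\infty$, satisfies $\|x\|\le2$ and $\langle x,y^*\rangle\ge\sigma_S(y^*)$. By (3.2) and $\omega(\nu_k)\to0$, it also satisfies $\langle x,e_j^*\rangle=0$ for all $j$. There is $w\in E$ with
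$$\|w\|\le1,\qquad\langle w,y^*\rangle>0,\qquad|\langle w,e_j^*\rangle|\le\eta_j\ \text{ for all }j.$$
If $y^*$ lies outside the closed span of $\{e_j^*\}$, use the Hahn–Banach theorem. Otherwise, take a small multiple of a suitable biorthogonal vector of $\{e_j^*\}$. Then $x+w\in S$ and $\langle x+w,y^*\rangle>\sigma_S(y^*)$, a contradiction.

Finally, let $p\in S$. Since $\{h_j^*\}$ is weakly null, $\langle p,h_j^*\rangle\le2$ for some $j$. Let $h$ take the value $1$ at $h_j^*$ and annihilate all other $f_i^*$. Then $p+th\in S$ for $t\le1$, and $\langle h,g_k^*\rangle=2^{-j}\mu_k>0$. This is (e). □

## 4. FINITE TERMINATION OF THE PROXIMAL POINT ALGORITHM

We begin with the cases in which paramonotonicity is superfluous.

**Theorem 4.1.** *Let $T$ be maximal monotone and satisfy (1.3). If $\dim E<\infty$, if $S$ is bounded, or more generally if the hypothesis on $K$ in Lemma 3.1 holds, then (A) and (B) are true.*

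*Proof.* The proofs of [17, Theorems 4.3 and 4.4] show, without using paramonotonicity, that the elements
$$r_n^{-1}(Jx_n-Jx_{n+1})\in T(x_{n+1}),\qquad r^{-1}(Jx-JJ_rx)\in T(J_rx)$$
tend to $0$ under the assumptions of (A) and as $r\to\infty$, respectively. Apply Lemma 3.1. □

The next theorem is the main result. The operator in it depends on the prescribed parameters.

**Theorem 4.2.** *Let $E$ be an infinite dimensional, smooth and uniformly convex Banach space. Let $\{r_n\}\subset(0,\infty)$ and $0<\theta<1$. There are a maximal monotone operator $T$ satisfying (1.3) for every $\alpha>0$ and a point $x_1$ such that the sequence (1.2) obeys*
$$d(x_n,S)\ge\theta\,d(x_1,S)>0\quad(n=1,2,\dots).$$

*Proof.* Apply Lemma 3.5 with $\epsilon$ so small that $1-6\epsilon\ge\theta(1+\epsilon)$. Assume first that $\sum r_n=\infty$. For integers $1=n_1<n_2<\cdots$ to be chosen, put $\tau_k=\sum_{n_k\le i<n_{k+1}}r_i$ and $x_1=z_1$. Define
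$$x_n=z_k\Bigl(\tau_k^{-1}\sum_{n_k\le i<n}r_i\Bigr),\qquad w_n^*=g_k^*/\tau_k\qquad(n_k<n\le n_{k+1}).$$
Then
$$Jx_n=Jx_{n+1}+r_nw_{n+1}^*.\tag{4.1}$$
Strict monotonicity of $J^{-1}$ gives
$$\langle z_k(s)-z_{k+1},g_k^*\rangle>0\quad(0\le s<1).\tag{4.2}$$

We choose the $n_k$ so that $M=\{(x_n,w_n^*):n\ge2\}$ is monotone. Pairs from the same block have the same second component and need no attention. Let $n_2=2$, and suppose that $n_1,\dots,n_m$ are fixed, where $m\ge2$. It suffices to make $\tau_m$ so large that
$$\tau_m\langle x_n-z_m(s),g_k^*\rangle\ge\tau_k\langle x_n-z_m(s),g_m^*\rangle\tag{4.3}$$
for $k<m$, $n_k<n\le n_{k+1}$ and $r_{n_m}/\tau_m\le s\le1$. Only finitely many $n$ are involved, and the right side is bounded independently of $s$ and $\tau_m$.

If $n\ne n_m$, then (b), (c) and (4.2) give a positive lower bound for $\langle x_n-z_m(s),g_k^*\rangle$ that is independent of $s$. So (4.3) holds for large $\tau_m$.

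If $n=n_m$, then $k=m-1$ and $x_n=z_m$. By (c), the left side of (4.3) is at least $\tau_mc_ks\ge c_kr_{n_m}$. The right side tends to $0$ with $s$. Hence (4.3) holds for $s\le s_0$, where $s_0>0$ does not depend on $\tau_m$. For $s>s_0$, the left side is at least $\tau_mc_ks_0$, which suffices for large $\tau_m$. This completes the induction.

If $\sum r_n<\infty$, use the same formulas with the single block $n_2=\infty$. Then $M$ is trivially monotone.

Condition (i) of Lemma 3.3 follows from (b) and (4.2). To verify (ii), let $y^*\in N_S(p)$ and take $h$ from (e). Since $p\pm h\in S$, we have $\langle h,y^*\rangle=0$. The numbers $\langle x_n-p,y^*\rangle$ are bounded, and by (d) they are nonpositive outside finitely many blocks. For $q=p-th$ with $t>0$, we have on the $k$-th block
$$\langle p-q,w_n^*\rangle=t\langle h,g_k^*\rangle/\tau_k>0.$$
Thus (ii) holds for large $t$.

Let $T$ be given by Lemma 3.3. By (4.1), $\{x_n\}$ is the sequence (1.2). By (a), $d(x_n,S)\ge1-6\epsilon$ for all $n$, while $d(x_1,S)\le\|x_1\|\le1+\epsilon$. □

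We turn to (B). No uniformity of the norm is needed here.

**Theorem 4.3.** *Let $E$ be an infinite dimensional, smooth, strictly convex and reflexive Banach space. There are a maximal monotone operator $T$ satisfying (1.3) for every $\alpha>0$ and a point $x\in E$ such that $J_r(x)\notin S$ for every $r>0$.*

*Proof.* Take a normalized basic sequence $\{f_i^*\}\subset E^*$. Put $a^*=f_1^*$, and replace $f_2^*$ by a unit vector $b^*\in\operatorname{span}\{f_1^*,f_2^*\}$ with $\langle J^{-1}a^*,b^*\rangle=0$. Relabel the remaining terms as $h_{m,j}^*$ $(m,j\ge1)$. Let $a,b,h_{m,j}\in E$ be biorthogonal vectors, and put $v_m^*=\sum_j2^{-j}h_{m,j}^*$. Then $\{v_m^*\}$ is weakly null.

For $u(\theta)=J^{-1}(a^*+\theta b^*)$ with $\theta>0$, we have $\langle u(\theta),b^*\rangle>0$. As $\theta\to0$, this number tends to $0$ and $\langle u(\theta),a^*\rangle\to1$. Choose $\theta_n\in(0,1]$ so that $\langle u(\theta_n),a^*\rangle\ge0$ and the numbers $t_n=\langle u(\theta_n),b^*\rangle/20$ satisfy $t_{n+1}\le t_n/2$. Note that $t_n\le1/10$. Put
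$$x_n=t_nu(\theta_n),\qquad g_n^*=b^*-Jx_n=\lambda_nb^*-t_na^*,$$
where $\lambda_n=1-t_n\theta_n\in[1/2,1]$. Then $\|x_n\|\le2t_n$ and $\langle x_n,b^*\rangle=20t_n^2$.

The set $M=\{(x_n,t_ng_n^*)\}$ is monotone, because for $m>n$,
$$\langle x_n-x_m,t_ng_n^*-t_mg_m^*\rangle\ge20(t_n^2-t_m^2)(t_n-t_m)-3t_n\cdot\tfrac52t_n^2\ge0.$$
Define
$$S=\{v\in E:\langle v,h_{m,j}^*\rangle\le1\text{ and }\langle v,g_m^*-t_m^2v_m^*\rangle\le t_m^2\text{ for all }m,j\}.$$
Then $0\in S$, and
$$\sigma_S(g_n^*)\le2t_n^2<16t_n^2\le\langle x_n,g_n^*\rangle.\tag{4.4}$$
So $x_n\notin S$, and condition (i) of Lemma 3.3 holds. Moreover,
$$x_n-20t_n^2b\in S.\tag{4.5}$$
Indeed, this vector annihilates $b^*$, is nonnegative at $a^*$, and has absolute value at most $1$ at every $h_{m,j}^*$.

Let $y^*\in N_S(p)$. Letting $n\to\infty$ in $\langle p,g_n^*\rangle\le2t_n^2$, we see that either $\langle p,b^*\rangle<0$, or $\langle p,b^*\rangle=0\le\langle p,a^*\rangle$. In both cases $\langle p,g_m^*\rangle\le0$ for large $m$. Hence there is $m_0$ such that
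$$\langle p,g_m^*-t_m^2v_m^*\rangle\le t_m^2/2\quad(m>m_0).$$
Choose $j$ with $\langle p,h_{m,j}^*\rangle<1$ for all $m\le m_0$, and put
$$e=a-\sum_{m\le m_0}2^jt_m^{-1}h_{m,j}.$$
The value $\langle e,g_m^*-t_m^2v_m^*\rangle$ is $0$ for $m\le m_0$ and $-t_m$ for $m>m_0$. Therefore $p+te\in S$ for $t\ge0$. Also $p-\delta e-\delta^2b\in S$ for small $\delta>0$, since $\delta t_m-\delta^2\lambda_m\le t_m^2/2$. These two inclusions give $\langle e,y^*\rangle=0$.

Put $q=p+20|\langle b,y^*\rangle|e$. By (4.5) and $\langle e,g_n^*\rangle=-t_n$,
$$\langle x_n-p,y^*\rangle\le20t_n^2|\langle b,y^*\rangle|=\langle p-q,t_ng_n^*\rangle.$$
This is condition (ii).

Let $T$ be given by Lemma 3.3, and put $x=J^{-1}b^*$. Then $J_{1/t_n}(x)=x_n\notin S$. If $J_r(x)\in S$ for some $r$, then (2.2) gives $J_{r'}(x)=J_r(x)$ for all $r'\ge r$. This is impossible, since $t_n\to0$. □

Theorems 4.1–4.3 combine as follows.

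**Corollary 4.4.** *For a uniformly smooth and uniformly convex Banach space $E$, the following are equivalent.*

(i) *$E$ is finite dimensional.*

(ii) *(A) holds for every maximal monotone operator satisfying (1.3).*

(iii) *$d(x_n,S)\to0$ for every such operator and every $x_1$, when $r_n=1$ for all $n$.*

(iv) *(B) holds for every such operator.*

The initial point in Theorem 4.3 has to be exceptional.

**Theorem 4.5.** *Let $E$ be uniformly smooth and uniformly convex, and let $T$ be maximal monotone and satisfy (1.3). There is an open dense set $U\subset E$ such that each point of $U$ has a neighborhood $V$ with $J_r(V)\subset S$ for all large $r$.*

*Proof.* Let $\Pi x$ be the minimizer of $\frac12\|v\|^2-\langle v,Jx\rangle$ over $v\in S$. This generalized projection is continuous [2], and it is characterized by $Jx-J\Pi x\in N_S(\Pi x)$. Therefore
$$\Psi(p,y^*)=J^{-1}(Jp+y^*)$$
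is a homeomorphism of $G(N_S)$ onto $E$, with inverse $x\mapsto(\Pi x,Jx-J\Pi x)$. The relation $\lambda y^*\in T(p)$ means that $J_{1/\lambda}(\Psi(p,y^*))=p$. Let $U$ be the union of the sets $\Psi(W)$, with $W$ as in Lemma 3.2. □

## 5. APPLICATIONS IN OPTIMIZATION

The operators above come from an abstract extension. We now show that (A) already fails for a saddle point problem with a bilinear objective of rank one, and that it fails on an open set.

Let $b=(2^{-i})_{i\ge1}\in\ell^2$ and
$$Y=\{v\in\ell^2:v^{(1)}\ge3,\ v^{(i)}\ge-1\text{ for }i\ge2\}.$$
Then $\langle v,b\rangle\ge1$ on $Y$. For a nonempty closed convex set $X\subset\ell^2\times\mathbb R$, consider
$$\min_{(u,t)\in X}\ \max_{v\in Y}\ t\langle v,b\rangle.$$
Its saddle points are the zeros of the maximal monotone operator
$$T(u,t,v)=(0,\langle v,b\rangle,-tb)+N_{X\times Y}(u,t,v)\tag{5.1}$$
on the Hilbert space $\ell^2\times\mathbb R\times\ell^2$.

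**Theorem 5.1.** *There is a closed convex set $X$ for which the operator (5.1) has zeros, satisfies (1.3) for every $\alpha>0$, and has the following property. For each $R>0$ there is a ball of radius $1/8$ such that, for every $x_1$ in this ball and every $\{r_n\}\subset(0,R]$, the sequence (1.2) satisfies $d(x_n,S)\ge1/4$ for all $n$.*

*Proof.* Apply Lemma 3.5 to $E=\ell^2$ with $\epsilon=1/12$, and call the resulting set $C$. Here $L_k=[z_k,z_{k+1}]$, and we write $g_k=z_k-z_{k+1}$. We have $\|z_k\|\le13/12$ and $d(x,C)\ge1/2$ on every $L_k$. Choose $\epsilon_k>0$ with
$$18\epsilon_{k+1}\le\epsilon_k\min\{1,c_k,\|g_k\|^2\},$$
and put $F_k=\sum_{m\ge k}\epsilon_m\|g_m\|^2$. Then $0<F_k\le18\epsilon_k$.

Call a continuous affine function $\ell$ *admissible* if $\ell\le0$ on $C$ and $\ell(z_m)\le F_m$ for all $m$. Let $f$ be the supremum of the admissible functions. It is convex, lower semicontinuous and nonnegative, and it vanishes on $C$.

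The function $\ell_k(u)=F_{k+1}+\epsilon_k\langle u-z_{k+1},g_k\rangle$ is admissible. Indeed, it equals $F_k$ at $z_k$ and $F_{k+1}$ at $z_{k+1}$. By (b), it is nonpositive on $C$ and at $z_m$ for $m\ge k+2$. For $m<k$, we have $\ell_k(z_m)\le18\epsilon_k\le F_{k-1}\le F_m$. Consequently $f=\ell_k$ on $L_k$, and
$$\epsilon_kg_k\in\partial f(u)\quad(u\in L_k).\tag{5.2}$$
If $y\in N_C(p)$, then (d) shows that $\lambda\langle\cdot-p,y\rangle$ is admissible for small $\lambda>0$. Thus
$$\lambda y\in\partial f(p)\quad\text{for all small }\lambda>0.\tag{5.3}$$
Taking $p=P_Cu$ and $y=u-p$, we see that $f(u)>0$ for $u\notin C$.

Let $X$ be the epigraph of $f$. Since $\langle v,b\rangle>0$ on $Y$, the zero set of (5.1) is $S=C\times\{0\}\times Y$.

To verify (1.3), let $(y,\eta,w)\in N_S(p,0,v)$. Some $i\ge2$ has $v^{(i)}>-1$, and then $w^{(i)}=0$. Increase the $i$-th coordinate of $v$ to obtain $v'\in Y$. We still have $w\in N_Y(v')$, and $\mu=\langle v',b\rangle-\eta$ can be made arbitrarily large. By (5.3), $(y,-\mu)\in N_X(p,0)$ for large $\mu$. Hence $(y,\eta,w)\in T(p,0,v')$, so (1.3) holds for every $\alpha$.

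Given $R$, choose $k$ with $12\epsilon_k(4+5R)\le1/8$. Let $\tilde u(\tau)$, $\tau\ge0$, start at $z_k$ and traverse $L_k,L_{k+1},\dots$ with velocity $-w(\tau)$, where $w=\epsilon_mg_m$ on $L_m$ and $w$ is right continuous. By (5.2), $w(\tau)\in\partial f(\tilde u(\tau))$. The total variation of $w$ is at most $12\epsilon_k$.

Put $v_0=(3,0,0,\dots)$. Let $x_1$ lie within $1/8$ of $(z_k,0,v_0)$, and write $x_n=(u_n,t_n,v_n)$. The resolvents are nonexpansive and fix $(0,0,v_0)\in S$. Hence $\|x_n-(0,0,v_0)\|\le2$, so $|t_n|\le2$ and $\|v_n\|\le5$. By (1.2),
$$(u_n-u_{n+1},-\mu_n)\in N_X(u_{n+1},t_{n+1}),\qquad\mu_n=t_{n+1}-t_n+r_n\langle v_{n+1},b\rangle.$$
Here $\mu_n\le4+5R$, and $\mu_n\ge0$ because $X$ is an epigraph.

Put $\tau_1=0$, $\tau_{n+1}=\tau_n+\mu_n$ and $\tilde u_n=\tilde u(\tau_n)$. The vector $(\mu_nw(\tau_{n+1}),-\mu_n)$ is normal to $X$ at $(\tilde u_{n+1},f(\tilde u_{n+1}))$. Monotonicity of $N_X$ gives
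$$\langle u_{n+1}-\tilde u_{n+1},\,u_n-u_{n+1}-\mu_nw(\tau_{n+1})\rangle\ge0.$$
Therefore
$$\begin{aligned}\|u_{n+1}-\tilde u_{n+1}\|&\le\|u_n-\tilde u_{n+1}-\mu_nw(\tau_{n+1})\|\\&\le\|u_n-\tilde u_n\|+\mu_n\operatorname{Var}(w;[\tau_n,\tau_{n+1}]).\end{aligned}\tag{5.4}$$
Summing, we obtain $\|u_n-\tilde u_n\|\le1/8+12\epsilon_k(4+5R)\le1/4$. It follows that $d(x_n,S)\ge d(u_n,C)\ge1/4$. □

*Remark 5.2.* The function $f$ also limits the result on convex minimization in [17, Theorem 5.1]. By (5.3), every normal to $C=\operatorname{argmin}f$ has a positive multiple that is a subgradient, and $\partial f$ satisfies (B) at every point. Nevertheless, (5.4) applies to the proximal point algorithm for $\partial f$, with $\mu_n=r_n$. For bounded parameters, it gives a ball of initial points whose orbits stay at distance at least $1/4$ from $C$. Thus, even for subdifferentials, the modulus in (1.3) cannot be allowed to depend on the normal.
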